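# The worst-case error of least-squares estimators in the monotone regression model with predetermined regressors

Claude

*Autonomous unpublished manuscript*

For a bounded monotone regression function, scalar predetermined regressors and i.i.d. errors of finite variance, the mean squared error of the least-squares fit at the design points is asymptotically at most the part of the error variance that a one-bit quantizer can retain. This bound is attained. For standard normal errors and a constant function, the worst-case total risk is $2T/\pi+\Theta(\log T)$.

*AMS subject classifications.* Primary 62G08; secondary 62L05, 60G42.
*Key words and phrases.* Monotone regression, predetermined regressors, quantization, martingales.

## 1. Introduction

An experimenter who studies how an output responds to a dose will often choose each dose in the light of earlier outputs. Suppose that

$$y_t=\theta_0(x_t)+\varepsilon_t,\qquad t=1,2,\dots,\tag{1.1}$$

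where $\theta_0$ is increasing and $x_t$ is predetermined: it may depend on the past in any way, but it is fixed before $\varepsilon_t$ is drawn. Call a vector $(v_1,\dots,v_T)$ *order preserving* if $x_s\le x_t$ implies $v_s\le v_t$. The least-squares fit $(\hat\theta_{T,1},\dots,\hat\theta_{T,T})$ is the order preserving vector nearest to $(y_1,\dots,y_T)$. Its error at the design points is

$$L_T=\frac1T\sum_{t=1}^T\bigl(\hat\theta_{T,t}-\theta_0(x_t)\bigr)^2 .\tag{1.2}$$

For distinct nonrandom scalar regressors and i.i.d. errors of variance $\sigma^2$, this error is well understood. If $\theta_0$ is bounded, then $EL_T=O(T^{-2/3})$ [16]. If $\theta_0$ is constant, then $E\,TL_T=\sigma^2(1+\frac12+\dots+\frac1T)$ [14]. Christopeit and Tosstorff [2] admit predetermined regressors and seek conditions on their empirical distribution that ensure strong consistency, as [6] had done for fixed designs. They suspect that their conditions are partly redundant in dimension one. We ask what survives when all such conditions are removed.

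Consistency does not survive. Let $\theta_0=0$ and search for a root by bisection, lowering the dose after each positive output and raising it after each negative one. All positive errors then end up to the right of all negative errors, and the fit mistakes this for a jump. The device is familiar from online learning [9, 11]. A cleverer scheme might be expected to sort the errors into three or more classes, and perhaps to sort them almost completely. How much of the noise can be made to look like signal?

The answer is one bit per observation. For scalar regressors, bounded $\theta_0$ and i.i.d. errors of mean zero and variance $\sigma^2$, we show that almost surely

$$\limsup_{T\to\infty}L_T\le\kappa:=\sigma^2-\min_{a,b}E\min\{(\varepsilon_1-a)^2,(\varepsilon_1-b)^2\},$$

and that bisection attains $\kappa$. For normal errors, $\kappa=2\sigma^2/\pi$. The upper bound extends to martingale difference errors with a little more than two conditional moments, and to vector regressors of which at most $o(T)$ are pairwise incomparable. The reason is that a monotone function with few values, even one chosen with hindsight, leaves each observation essentially two possible values, and these two are determined before the error is seen.

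Section 2 contains the assumptions, the main result and the combinatorial lemmas. Section 3 gives the proof and a comparison with earlier work, including an example which shows that the consistency theorem of [2] needs a further hypothesis. The last two sections concern scalar regressors and i.i.d. errors. Section 4 finds the order of the second term of the worst-case risk for normal errors and constant $\theta_0$, and deduces a trend test that is asymptotically valid under every design. Section 5 determines all joint limit laws of the ranks of the regressors and the errors.

## 2. Assumptions and preliminary results

The regressors take values in an interval $\mathscr X\subset\mathbb R^d$, ordered coordinatewise, and $\theta_0$ is real valued, measurable and increasing. For $d=1$ we rescale so that $\mathscr X\supset(0,1)$. The first assumption is in force throughout.

**(A.1)** The $\varepsilon_t$ are martingale differences for a filtration $(\mathscr F_t)$, and $x_t$ is $\mathscr F_{t-1}$-measurable.

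We shall use one or the other of the following conditions on the errors.

**(A.2)** $\sup_tE(|\varepsilon_t|^{2\alpha}\mid\mathscr F_{t-1})<\infty$ a.s. for some $\alpha>1$.

**(I)** Each $\varepsilon_t$ is independent of $\mathscr F_{t-1}$ and has a fixed law $P$ with variance $0<\sigma^2<\infty$.

Call $S\subset\{1,\dots,T\}$ *separated* if, for distinct $s,t\in S$, the relation $x_s\le x_t$ implies $\theta_0(x_t)\ge\theta_0(x_s)+1$. Let $w_T$ be the largest size of a separated set.

**(W)** $w_T/T\to0$ a.s.

Put

$$g(c,e)=e^2-(e-c)^2=2ce-c^2,\qquad G(a,b,e)=\max\{g(a,e),g(b,e)\},$$

and let $\Gamma_T$ be the amount by which the residual mean square falls short of $T^{-1}\sum\varepsilon_t^2$. Since the fit is a projection onto a convex cone,

$$L_T\le\Gamma_T=\max_v\frac1T\sum_{t=1}^Tg\bigl(v_t-\theta_0(x_t),\varepsilon_t\bigr).\tag{2.1}$$

The maximum is over order preserving $v$ and is attained at the fit. If $\theta_0$ is constant, then $L_T=\Gamma_T$.

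For a law $P$ with mean zero and finite variance, define

$$\kappa(P)=\sup_{a,b}\int G(a,b,e)\,P(de).$$

Write $\kappa_t$ for the value of $\kappa$ at the conditional law of $\varepsilon_t$ given $\mathscr F_{t-1}$.

REMARK 1. The supremum is always attained. For the standard normal law it is attained only at $\{a,b\}=\{\pm\sqrt{2/\pi}\}$ (see [3], Sections 4 and 5). The ratio $\kappa(P)/\sigma^2$ is $2/\pi$ for normal, $3/4$ for uniform and $1/2$ for Laplace errors. It equals one only for two-point laws.

REMARK 2. For $d=1$, (W) holds whenever $\max_{t\le T}|\theta_0(x_t)|=o(T)$. In particular, it is no restriction when $\theta_0$ is bounded. For general $d$ and bounded $\theta_0$, it says that the largest set of pairwise incomparable regressors has size $o(T)$. Some such condition is needed, since the fit interpolates the data when all regressors are incomparable (cf. [4]).

Under (I), condition (W) is in fact necessary for $EL_T\to0$ when the regressors are nonrandom. To see this, take a largest separated set $S$, let $0<\eta\le1$, and put

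$$v_t=\theta_0(x_t)\vee\max\{\theta_0(x_s)+\eta:\ s\in S,\ \varepsilon_s>0,\ x_s\le x_t\}.$$

Then $v_t-\theta_0(x_t)$ lies in $[0,\eta]$. It equals $\eta1_{[\varepsilon_t>0]}$ for $t\in S$ and is independent of $\varepsilon_t$ otherwise. Hence $E\Gamma_T\ge2\eta(w_T/T)E\varepsilon_1^+-\eta^2$, whereas $E\Gamma_T\le2\sigma(EL_T)^{1/2}$.

Our main result is the following.

**THEOREM 1.** (i) *Assume* (W) *and either* (A.2) *or* (I). *Then*

$$\limsup_{T\to\infty}\Bigl(\Gamma_T-\frac1T\sum_{t=1}^T\kappa_t\Bigr)\le0\quad a.s.,$$

*and the same holds with $L_T$ in place of $\Gamma_T$.*

(ii) *Let $d=1$ and assume* (I). *There are predetermined regressors such that, for every $\theta_0$,* (W) *holds and both $L_T$ and $\Gamma_T$ tend to $\kappa(P)$ a.s.*

The proof is given in Section 3. It rests on a short description of order preserving vectors. A *code* consists of a nonrandom set $S\subset\{1,\dots,T\}$ and $\mathscr F_{s-1}$-measurable values $v_s$, $s\in S$. Its *candidates* at a time $t\notin S$ are

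$$a_t=\max\{v_s:s\in S,\ s<t,\ x_s\le x_t\},\qquad b_t=\min\{v_s:s\in S,\ s<t,\ x_s\ge x_t\},\tag{2.2}$$

with $\max\varnothing=-\infty$ and $\min\varnothing=\infty$. For $t\in S$ we put $a_t=b_t=v_t$. The candidates of a fixed code are $\mathscr F_{t-1}$-measurable. The code needed for a given vector will depend on the whole sample, so we shall have to count codes.

**LEMMA 1.** *Fix $x_1,\dots,x_T$ and an order preserving vector $v$. There is a set $S$ such that*

(i) *$v_t\in\{a_t,b_t\}$ for all $t\le T$;*

(ii) *if $s,t\in S$ are distinct and $v_s=v_t$, then $x_s$ and $x_t$ are incomparable.*

PROOF. Proceed in order of time, and put $t$ into $S$ exactly when $v_t$ differs from both numbers in (2.2). This gives (i). These numbers satisfy $a_t\le v_t\le b_t$. So if an earlier $s\in S$ has $v_s=v_t$ and $x_s\le x_t$, then $a_t=v_t$, and $t$ is not put into $S$. If $x_s\ge x_t$, then likewise $b_t=v_t$. □

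Two intervals *cross* if they can be written $[a,b]$ and $[a',b']$ with $a<a'<b<b'$.

**LEMMA 2.** *Let $d=1$ and let $V\subset\mathbb R$ have $K$ elements. Replace infinite candidates by $\min V$ and $\max V$. There is a fixed family of at most $(T+1)^K$ codes with values in $V$ that has the following property. For every outcome and every order preserving $v\in V^T$, some member satisfies $a_t\le b_t$ and $v_t\in\{a_t,b_t\}$ for all $t\le T$, and no two of its intervals $[a_t,b_t]$ cross.*

PROOF. Take all codes that use each element of $V$ at most once. The code of Lemma 1 is among them, by (ii). For this code, every $v_s$ with $s\in S$ and $s<t$ lies outside the open interval $(a_t,b_t)$. Hence that interval contains no earlier candidate. Of two crossing intervals, however, each has an endpoint of the other in its interior. □

## 3. Proof of the one-bit bound

PROOF OF THEOREM 1(i). Fix $M\ge1$ and $0<\delta\le1$. Write $u_t=\theta_0(x_t)$ and $\tau_t=\varepsilon_t^21_{[|\varepsilon_t|>M]}$. Truncate $\hat\theta_{T,t}$ to $[u_t-M,u_t+M]$, round down to a multiple of $\delta$, and call the result $v_t$. Then $v$ is order preserving and $|v_t-u_t|\le2M$.

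If $|\varepsilon_t|\le M$, truncation does not decrease $g(\hat\theta_{T,t}-u_t,\varepsilon_t)$, and rounding changes it by at most $5M\delta$. Since always $g(c,e)\le e^2$,

$$g(\hat\theta_{T,t}-u_t,\varepsilon_t)\le g(v_t-u_t,\varepsilon_t)1_{[|\varepsilon_t|\le M]}+5M\delta+\tau_t.\tag{3.1}$$

Apply Lemma 1 to $v$, and divide $S$ into classes according to $v_s/\delta$ modulo $q=\lceil(4M+1)/\delta\rceil$. Suppose that distinct $s,t$ lie in one class and $x_s\le x_t$. By Lemma 1(ii), $v_t-v_s\ge4M+1$, and so $u_t-u_s\ge1$. Thus each class is separated, and $|S|\le qw_T$. Moreover,

$$v_s=\delta(\lfloor u_s/\delta\rfloor+j_s)\tag{3.2}$$

with integers $|j_s|\le q$.

For $0<\gamma<\frac12$, let $\mathscr C_T$ consist of all codes of the form (3.2) with nonrandom $j_s$, $|j_s|\le q$, and with $|S|\le\gamma T$. If $h$ is the binary entropy function, then

$$\log|\mathscr C_T|\le T\{h(\gamma)+\gamma\log(2q+1)\}.$$

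By (W), almost surely the code of $v$ is realized by a member of $\mathscr C_T$ for all large $T$.

For a fixed member, let $a_t'$ and $b_t'$ be the truncations of $a_t-u_t$ and $b_t-u_t$ to $[-2M,2M]$, and put

$$\xi_t=G(a_t',b_t',\varepsilon_t)1_{[|\varepsilon_t|\le M]}.$$

For the member that describes $v$, the first term on the right of (3.1) is at most $\xi_t$. For every member, $|\xi_t|\le8M^2$. Also $a'_t$ and $b'_t$ are $\mathscr F_{t-1}$-measurable, and $-G(a'_t,b'_t,e)\le8e^2$ for $|e|>M$. Therefore

$$E(\xi_t\mid\mathscr F_{t-1})\le\kappa_t+8E(\tau_t\mid\mathscr F_{t-1}).$$

By the Azuma–Hoeffding inequality,

$$\Pr\Bigl(\sum_{t=1}^T\{\xi_t-E(\xi_t\mid\mathscr F_{t-1})\}>\delta T\Bigr)\le\exp\Bigl(-\frac{\delta^2T}{128M^4}\Bigr).$$

Choose $\gamma$ so small that these bounds, summed over $\mathscr C_T$, are summable in $T$. The Borel–Cantelli lemma and (3.1) then give, almost surely,

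$$\limsup_{T\to\infty}\Bigl(\Gamma_T-\frac1T\sum_{t=1}^T\kappa_t\Bigr)\le(5M+1)\delta+\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\{\tau_t+8E(\tau_t\mid\mathscr F_{t-1})\}.$$

Under (I), the last term equals $9E\tau_1$. Under (A.2), we may assume $\alpha\le2$. Chow's strong law ([15], Theorem 3.3.1) says that martingale differences $z_t$ with $\sum t^{-\alpha}E(|z_t|^\alpha\mid\mathscr F_{t-1})<\infty$ have averages tending to zero. Applied to $z_t=\tau_t-E(\tau_t\mid\mathscr F_{t-1})$, it bounds the last term by

$$9M^{2-2\alpha}\sup_tE(|\varepsilon_t|^{2\alpha}\mid\mathscr F_{t-1}).$$

In either case, let $\delta\to0$ and then $M\to\infty$ along sequences. □

PROOF OF THEOREM 1(ii). Let $a\le b$ attain $\kappa(P)$ and put $m=(a+b)/2$. Since $\kappa(P)>0\ge Eg(c,\varepsilon_1)$ for every $c$, we have $a<b$ and $0<\Pr(\varepsilon_1>m)<1$. Let $s_t=1$ if $\varepsilon_t>m$ and $s_t=-1$ otherwise, and define the *bisection design*

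$$x_1=\tfrac12,\qquad x_{t+1}=x_t-2^{-t-1}s_t.\tag{3.3}$$

If $s_t=1$, all later regressors lie to the left of $x_t$. If $s_t=-1$, they all lie to its right. Hence the vector that equals $b$ where $s_t=1$ and $a$ elsewhere is order preserving. For $\theta_0=0$ this gives

$$L_T=\Gamma_T\ge\frac1T\sum_{t=1}^TG(a,b,\varepsilon_t)\to\kappa(P)\quad\text{a.s.},$$

and part (i) shows that $L_T\to\kappa(P)$.

Now let $\theta_0$ be arbitrary. The limit $x_\infty$ of the $x_t$ has no atoms, so it is almost surely a continuity point of $\theta_0$ in $(0,1)$. Then $\theta_0(x_t)\to\theta_0(x_\infty)$, which implies (W). The projection is nonexpansive and commutes with the addition of constants, so $L_T$ has the same limit as for $\theta_0=0$. The limit of $\Gamma_T$ follows from (2.1) and part (i). □

**COROLLARY 1.** *Under* (I) *and* (W), *almost surely all limit points of the residual mean square lie in $[\sigma^2-\kappa(P),\sigma^2]$.*

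PROOF. The residual mean square is $T^{-1}\sum\varepsilon_t^2-\Gamma_T$, and $\Gamma_T\ge0$. □

We now compare Theorem 1 with earlier work. For arbitrary predetermined regressors, the only upper bound known to us was the trivial one, $L_T\le T^{-1}\sum\varepsilon_t^2$. The quantity $E\Gamma_T$ is a sequential offset complexity of the kind studied in [13]. That it need not tend to zero reflects the failure of online learning for thresholds [11] and for monotone regression at points not known in advance [9]. Those arguments use binary outcomes, for which $\kappa=\sigma^2$, and so they do not reveal the one-bit barrier.

The closest precedent for Lemma 1 is the observation in [5] that monotone functions with $k+1$ values can be learned online with lists of $k\ge2$ guesses. Describing a function by the times at which an online rule errs is a device of [1], extended to lists in [12]. Our contribution is to derive from these ideas the exact constant for real-valued errors, its refinement in Section 4, and the description of limit laws in Section 5.

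Theorem 1 of [2] asserts strong consistency in the interior of $\mathscr X$ under (A.1), (A.2) and two further conditions. The first is that every nondegenerate interval has positive lower frequency. The second is that the set $\Delta$ of points with positive upper frequency is nonrandom, and that the weak limits of the empirical distribution off $\Delta$ charge no monotone graph. These conditions do not lower our constant, and as stated they do not imply consistency.

*Counterexample.* Let $\mathscr X=(0,1)$ and $\theta_0=0$, let the errors be standard normal, and fix an integer $k\ge2$. At times divisible by $k$, draw $x_t$ independently of the past from a law that is carried by the dyadic rationals and charges each of them. Use the other times for the design (3.3) with $m=0$, and let $x_\infty$ be its limit. Then $\Delta$ is the set of dyadic rationals in $(0,1)$, and no regressor falls outside it. So all the conditions of [2] hold.

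Let $x<x_\infty$ be dyadic. Once $x$ has been sampled, the max–min formula bounds the fit at $x$ by the largest average of the $y_t$ over an interval $[u,x_\infty)$ with $u\le x$. Each such interval contains no bisection point with a positive error, and it contains all but a bounded number of those with negative errors. These contribute $-(1-1/k)T/\sqrt{2\pi}+o(T)$ to the sum. The randomly drawn points contribute $o(T)$, uniformly in $u$, by the uniform strong law for intervals. Hence, for any monotone extension $\hat\theta_T$ of the fit,

$$\limsup_{T\to\infty}\hat\theta_T(x)\le-(1-1/k)/\sqrt{2\pi}\quad\text{a.s.}$$

By monotonicity and symmetry, the estimator is almost surely inconsistent at every $x\ne x_\infty$. Inserting into (2.1) the step function with levels $\pm(1-1/k)\sqrt{2/\pi}$ and jump at $x_\infty$ also gives $\liminf L_T\ge(1-1/k)^2\,2/\pi$.

One step of [2] that fails here is its formula (3.5), which passes from convergence of the individual frequencies on $\Delta$ to convergence of their sum. In the example the individual limits add up to $1/k$, although $\Delta$ carries all the mass.

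## 4. The second-order term

In this section $d=1$, $\theta_0$ is constant, and (I) holds with standard normal errors. We may take $\theta_0=0$. Put

$$\mu=\sqrt{2/\pi},\qquad G_*(e)=G(-\mu,\mu,e)=2\mu|e|-\mu^2,$$

so that $EG_*(\varepsilon_1)=\mu^2$. Bisection with $m=0$ gives $TL_T\ge\sum G_*(\varepsilon_t)$. No design can gain more than a logarithm over this.

**THEOREM 2.** *In the setting of this section there is an absolute constant $C$ such that, for all predetermined regressors and all $T\ge2$,*

$$E\Bigl(TL_T-\sum_{t=1}^TG_*(\varepsilon_t)\Bigr)^+\le C\log T.\tag{4.1}$$

*Moreover, with the supremum taken over all predetermined regressors,*

$$\frac{2T}\pi+2\Bigl(1-\frac2\pi\Bigr)\log\frac T2\ \le\ \sup E\,TL_T\ \le\ \frac{2T}\pi+C\log T.\tag{4.2}$$

We do not determine the best coefficient of $\log T$. The idea of the proof is that a design which nearly attains $2/\pi$ must arrange each half of the sample almost in order of time. Fitting in order of time is a problem with a fixed design, and we treat it first.

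For $c>0$ put $f(c,e)=(g(c,e)+\mu^2)^+-2\mu e^+$. Bounding a maximum by a sum of positive parts, as in [10], we obtain

$$G(-c',c,e)-G_*(e)\le f(c',-e)+f(c,e),\qquad c,c'>0.\tag{4.3}$$

We have $f(\mu,e)=0$, and $\partial_cf(c,e)=2(e-c)1_{[e>z(c)]}$ with $z(c)=(c^2-\mu^2)/(2c)$. Thus $\bar f(c)=Ef(c,\varepsilon_1)$ satisfies

$$\bar f'(c)=2\{\varphi(z(c))-c(1-\Phi(z(c)))\},\qquad\bar f(\mu)=\bar f'(\mu)=0,\qquad\bar f''(\mu)=\frac2\pi-1<-\frac15,$$

where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

Next let $\ell(a,b)=\mu^2-EG(a,b,\varepsilon_1)$. This function is continuous and nonnegative, and by Remark 1 it vanishes only for $\{a,b\}=\{\pm\mu\}$. By Fatou's lemma, its lower limit as $|a|+|b|\to\infty$ is at least $\mu^2$. We can therefore fix positive absolute constants in the following order.

1. Put $\ell_0=\inf\{\ell(a,b):ab\ge0\}$.
2. Choose $\delta\le\min(\mu/2,\ell_0/8)$ such that $\bar f(c)\le-(c-\mu)^2/10$ on $I=[\mu-\delta,\mu+\delta]$.
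3. Call a pair *central* if one of its members is within $\delta/2$ of $-\mu$ and the other is within $\delta/2$ of $\mu$. Choose $\ell_1\le\ell_0/2$ such that $\ell\ge\ell_1$ at all noncentral pairs.
4. Choose $\eta\le1/10$ with $4\eta\delta^2\le\ell_1$.

For $c\in I$ define

$$\psi(c,e)=f(c,e)-\bar f(c)-\eta(c-\mu)^2 .$$

Then $\psi\ge f$, $\psi(\mu,e)=0$ and $E\psi(c,\varepsilon_1)=-\eta(c-\mu)^2$. Also $|\partial_c\psi(c,e)|\le C_0(1+|e|)$ for a constant $C_0$.

**LEMMA 3.** *Let $R^\pm$ be the supremum of $\sum_{t\le T}\psi(c_t,\pm\varepsilon_t)$ over all $c_1\ge\dots\ge c_T$ in $I$. Then $R^\pm\ge0$ and $ER^\pm=O(\log T)$.*

PROOF. The choice $c_t\equiv\mu$ shows that $R^\pm\ge0$. By symmetry it suffices to bound $ER^+$. We integrate over levels, as is usual in monotone regression (cf. [16]):

$$\sum_t\psi(c_t,\varepsilon_t)=\int_\mu^{\mu+\delta}\sum_{t:\,c_t>c}\partial_c\psi(c,\varepsilon_t)\,dc+\int_{\mu-\delta}^\mu\sum_{t:\,c_t<c}\{-\partial_c\psi(c,\varepsilon_t)\}\,dc.$$

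Each inner sum runs over an initial or a final segment of $\{1,\dots,T\}$. Its terms come from an i.i.d. sequence with mean $-2\eta|c-\mu|$ and variance at most a constant $C_1$.

A random walk with drift $-\beta<0$ and step variance at most $C_1$ has expected supremum at most $C_1/(2\beta)$ [8]. By Doob's inequality, its expected maximum over $T$ steps is also at most $2\sqrt{C_1T}$. Hence

$$ER^+\le2\int_0^\delta\min\Bigl\{\frac{C_1}{4\eta u},\,2\sqrt{C_1T}\Bigr\}\,du=O(\log T).\qquad□$$

PROOF OF THEOREM 2. Write $\theta_t=\hat\theta_{T,t}$, so that $TL_T=\sum g(\theta_t,\varepsilon_t)$. We shall use the inequality

$$g(c',e)\le g(c,e)+2|c'-c|\,|e|\qquad\text{for $c$ between $0$ and $c'$}.\tag{4.4}$$

(a) *Description of the fit.* Let $n\ge2/\delta$ be an integer, to be fixed in (c), and let $V$ consist of the multiples of $1/n$ in $[-n,n]$. Obtain $v_t\in V$ by truncating $\theta_t$ to $[-n,n]$ and rounding toward zero. Then

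$$g(\theta_t,e)\le g(v_t,e)+r_n(e),\qquad r_n(e)=2|e|/n+\{(|e|-n)^+\}^2.\tag{4.5}$$

Take the code that Lemma 2 provides for $v$.

Let $N^+=\{t:\theta_t\ge0\}$ and $N^-=\{t:\theta_t<0\}$. Let $c_t^\pm$ be the point of $I$ nearest to $\min\{|\theta_s|:s\le t,\ s\in N^\pm\}$, and let $c^\pm_t=\mu+\delta$ if this set is empty. Both sequences are nonincreasing. Hence

$$\Psi_t=\psi(c_t^-,-\varepsilon_t)+\psi(c_t^+,\varepsilon_t)\quad\text{satisfies}\quad\sum_t\Psi_t\le R^-+R^+.$$

Let $\tilde c_t^\pm$ be $c_t^\pm$ rounded down to a fixed grid in $I$ that has mesh at most $1/n$ and contains $\mu-\delta$.

Finally, put

$$D^+(s)=\{t:s<t\le T,\ x_t>x_s\},\qquad D^-(s)=\{t:s<t\le T,\ x_t<x_s\}.$$

Choose $s^\pm\in N^\pm$ to maximize $\sum_{t\in D^\pm(s)}|\varepsilon_t|$, taking $s^\pm=T$ if $N^\pm$ is empty. The sets $D^\pm=D^\pm(s^\pm)$ lie in $N^\pm$ and are therefore disjoint. Write $D$ for their union.

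For $t\in D^+$, replace each candidate by its maximum with $0$. For $t\in D\setminus D^+$, replace each by its minimum with $0$. We still have $v_t\in\{a_t,b_t\}$. Call $t$ central if the resulting pair is central. No $t\in D$ is central.

(b) *A pathwise bound.* If $t\in N^\pm$ is central, then $|\theta_t|\in I$ and $c_t^\pm\le|\theta_t|$. By (4.3) and (4.4),

$$g(\theta_t,\varepsilon_t)-G_*(\varepsilon_t)\le\Psi_t+2|\varepsilon_t|\,(|\theta_t|-c_t^\pm).\tag{4.6}$$

Fix $c$ in the interior of $I$, and consider the central $t\in N^+$ with $c_t^+<c<\theta_t$. If there are any, let $s$ be the first index in $N^+$ with $\theta_s<c$. Each such $t$ satisfies $t>s$ and $\theta_t>\theta_s$, and so it belongs to $D^+(s)$. The sum of $|\varepsilon_t|$ over these $t$ is therefore at most $\sum_{D^+}|\varepsilon_t|$.

Integrate over $c\in I$, and argue in the same way for $N^-$. It follows that the last terms in (4.6), summed over all central $t$, total at most $4\delta\sum_D|\varepsilon_t|$.

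For noncentral $t$ we use (4.5), adding and subtracting $\Psi_t$. Altogether,

$$TL_T-\sum_tG_*(\varepsilon_t)\le R^-+R^++\sum_t\zeta_t(\varepsilon_t),\tag{4.7}$$

where $\zeta_t=0$ for central $t$, and otherwise

$$\begin{aligned}\zeta_t(e)={}&G(a_t,b_t,e)-G_*(e)-\psi(\tilde c_t^-,-e)-\psi(\tilde c_t^+,e)\\&+4\delta|e|1_{[t\in D]}+r_n(e)+2C_0(1+|e|)/n.\end{aligned}$$

(c) *The last sum.* The functions $\zeta_1,\dots,\zeta_T$ are specified by the code, the two indices $s^\pm$ and the two nonincreasing grid sequences. These can be chosen in at most $(T+1)^{C_2}$ ways, where $C_2$ depends only on $n$. For each fixed choice, whether or not it arises from the fit, the rules above define an $\mathscr F_{t-1}$-measurable function $\zeta_t$. It belongs to a finite set of functions that does not depend on $T$.

Consider its mean under the standard normal law for noncentral $t$. If $t\notin D$, then $\ell(a_t,b_t)\ge\ell_1$. If $t\in D$, then $a_tb_t\ge0$, so that $\ell(a_t,b_t)-4\delta\mu\ge\ell_0/2\ge\ell_1$. In both cases the mean is at most

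$$-\ell_1+2\eta\delta^2+Er_n(\varepsilon_1)+4C_0/n .$$

We fix $n$ so large that this is negative.

Each of the finitely many functions $\zeta$ is now either zero, or is $O(1+e^2)$ and has negative mean. So there is an absolute $\lambda>0$ with $E\exp\{\lambda\zeta(\varepsilon_1)\}\le1$ for all of them. For each fixed choice, it follows that $E\exp\{\lambda\sum\zeta_t(\varepsilon_t)\}\le1$. By Jensen's inequality,

$$E\max_{\text{choices}}\Bigl(\sum_t\zeta_t(\varepsilon_t)\Bigr)^+\le\lambda^{-1}\log\{1+(T+1)^{C_2}\}.$$

Together with (4.7) and Lemma 3, this proves (4.1) and the upper bound in (4.2).

(d) *The lower bound.* Use (3.3) with $m=0$. The negative errors lie to the left of the positive ones, so the fit is obtained by fitting the two groups separately. Given the signs, the errors in either group, read in the order of their regressors, are i.i.d. with mean $\pm\mu$ and variance $1-\mu^2$.

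By [14], Corollary 3.1, the monotone fit to exchangeable $Z_1,\dots,Z_N$ has expected squared norm $\sum_{k\le N}E\{(Z_1+\dots+Z_k)/k\}^2$. With $N$ binomial$(T,\frac12)$, we obtain

$$E\,TL_T=\mu^2T+2(1-\mu^2)\,E\sum_{k=1}^N\frac1k .$$

The last expectation is at least $E\log(N+1)\ge-\log E(N+1)^{-1}\ge\log(T/2)$. □

A test for a monotone trend can be based on

$$R_T^2=\sum_t(\hat\theta_{T,t}-\bar y)^2\Big/\sum_t(y_t-\bar y)^2 .$$

Theorem 2 gives its least favourable asymptotic null law when nothing is known about how the regressors were chosen.

**COROLLARY 2.** *Let $d=1$, let $\theta_0$ be constant, and assume* (I) *with normal errors of any variance. For every real $z$, with the supremum taken over all predetermined regressors,*

$$\lim_{T\to\infty}\ \sup\ \Pr\Bigl(R_T^2>\frac2\pi+\frac z\pi\sqrt{\frac{8(\pi-3)}T}\Bigr)=1-\Phi(z).$$

PROOF. By invariance, take $\theta_0=0$ and $\sigma=1$. The numerator of $R_T^2$ is $TL_T-T\bar\varepsilon^2$. By (4.1), uniformly over designs,

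$$R_T^2\le\sum G_*(\varepsilon_t)\Big/\sum\varepsilon_t^2+O_P(T^{-1}\log T).$$

For bisection the reverse inequality holds with error $O_P(T^{-1})$. Now apply the central limit theorem to $G_*(\varepsilon_t)-\mu^2\varepsilon_t^2$, which has mean zero and variance $4\mu^2-6\mu^4=8(\pi-3)/\pi^2$. □

This is the same limit law as that of the fraction of variance explained by the best split of a normal sample into two clusters [7].

## 5. Ranks and errors

Theorem 1 bounds one functional of the arrangement of the errors. We now determine all limiting arrangements that predetermined regressors can produce.

Let $d=1$ and assume (I). Let $\rho_{T,t}$ be the rank of $x_t$ among $x_1,\dots,x_T$, with ties broken by time. Let $\nu_T$ be the empirical law of the pairs $(\rho_{T,t}/T,\varepsilon_t)$, $t\le T$.

Call the law of a pair $(U,Z)$ *laminar* if $U$ is uniform on $[0,1]$, $Z$ has law $P$, and there is a jointly defined random interval $[A,B]\subset[0,1]$ such that

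- $(A,B)$ is independent of $Z$;
- $U\in\{A,B\}$ almost surely;
- two independent copies of $[A,B]$ almost surely do not cross.

Thus the error may decide at which end of the interval the rank lies, but it has no influence on the interval.

**THEOREM 3.** *Let $d=1$ and assume* (I).

(i) *For any predetermined regressors, almost surely every weak limit point of $(\nu_T)$ is laminar.*

(ii) *There are predetermined regressors, using independent randomization, for which almost surely every laminar law is a weak limit point of $(\nu_T)$.*

PROOF. (i) Lemmas 1 and 2 use only comparisons between regressors, so they remain valid when ties are broken by time. Take $V=\{1/K,2/K,\dots,1\}$ and $v_t=\lceil K\rho_{T,t}/T\rceil/K$. For a fixed code, $a,b\in V$ and real $r$, the sum

$$\sum_{t\le T}1_{[(a_t,b_t)=(a,b)]}\bigl(1_{[\varepsilon_t\le r]}-P((-\infty,r])\bigr)$$

has bounded martingale differences as its terms. By the Azuma–Hoeffding inequality and the Borel–Cantelli lemma, it is almost surely $o(T)$, uniformly over the at most $(T+1)^K$ codes. This holds simultaneously for all $K$ and for all $r$ in a countable dense set of continuity points of $P$. Fix such an outcome, for which also the empirical law of the errors tends to $P$.

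Suppose $\nu_T\to\nu$ along a subsequence. Use the code that describes $v$. Along a further subsequence, the empirical laws of $(a_t,b_t,\rho_{T,t}/T,\varepsilon_t)$ converge to the law of some $(A_K,B_K,U,Z)$. Here $(U,Z)$ has law $\nu$, $U$ is uniform, $Z$ has law $P$, and $(A_K,B_K)$ is independent of $Z$. Also $A_K\le B_K$, and $U$ is within $1/K$ of $A_K$ or $B_K$. Since crossing is an open condition, independent copies of $[A_K,B_K]$ almost surely do not cross. Let $K\to\infty$ along a subsequence on which the joint laws converge. The limit shows that $\nu$ is laminar.

(ii) We first approximate one laminar law with a block of $n$ observations. Put $A^*=\lceil KA\rceil$, $B^*=\lceil KB\rceil$ and $U^*=\lceil KU\rceil$. The pairs $(a,b)$ with $p_{ab}=\Pr(A^*=a,B^*=b)>0$ do not cross. Treat them in order of decreasing length $b-a$, devoting $np_{ab}+O(1)$ consecutive times to each. Every observation will receive an integer label, and within the block smaller labels will always lie to the left of larger ones.

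At a time devoted to $(a,b)$, no earlier label lies strictly between $a$ and $b$. Indeed, a pair with such an endpoint that does not cross $[a,b]$ is shorter, and so has not yet been treated. Choose $x_t\in(0,1)$ to the right of all points of the block with label at most $a$, and to the left of the others. After $\varepsilon_t$ is seen, draw the label from the conditional law of $U^*$ given $(A^*,B^*,Z)=(a,b,\varepsilon_t)$. The label is $a$ or $b$, and either value preserves the ordering.

As $n\to\infty$, the empirical law of the pairs (label, error) tends in probability to the law of $(U^*,Z)$. Each label $1,\dots,K$ has limiting frequency $1/K$. So the normalized rank within the block differs from the label divided by $K$ by at most $1/K+o_P(1)$. By taking first $K$ and then $n$ large, we can bring the empirical law of the block as close to the given law as we wish, with probability as close to one as we wish.

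Now let $\nu^{(1)},\nu^{(2)},\dots$ run through a countable dense set of laminar laws, each occurring infinitely often. Let block $j$ approximate $\nu^{(j)}$ within Prokhorov distance $1/j$, with probability at least $1-2^{-j}$. Make it so long that all earlier blocks form at most a fraction $1/j$ of the sample at its end. The earlier blocks then change its normalized ranks by at most $1/j$. The Borel–Cantelli lemma completes the proof. □

**COROLLARY 3.** *Let $d=1$ and assume* (I). *Almost surely, under every limit point of $(\nu_T)$ the mutual information between rank and error is at most $\log2$. If $P$ is continuous, then almost surely Spearman's rank correlation between the $x_t$ and the $\varepsilon_t$ has upper limit at most $3/4$. For continuous $P$ both bounds are attained.*

PROOF. Since $(A,B)$ is independent of $Z$, the mutual information of $U$ and $Z$ is at most their conditional mutual information given $(A,B)$. This is at most $\log2$, because $U\in\{A,B\}$.

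For continuous $P$, let $W$ be its distribution function evaluated at $Z$. Every limit point of Spearman's coefficient has the form

$$12E\,U(W-\tfrac12)\le12E(B-A)\,E(W-\tfrac12)^+=\tfrac32E(B-A).$$

Let $(A',B',U')$ be an independent copy of $(A,B,U)$. Then $E(B-A)=\Pr(A<U'<B)$. On this event $[A',B']\subset[A,B]$ almost surely, which excludes the equally likely event $A'<U<B'$. Hence $E(B-A)\le\frac12$.

Equality holds in both bounds when $A$ is uniform on $[0,\frac12]$, $B=1-A$, and $U=B$ exactly when $W>\frac12$. This is the law produced by bisection at the median. □
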